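# Optimization Problems with Constraints defined by Monotone Variational Inequalities having several solutions: Limit Values and Undecidability of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value of an optimization problem with monotone variational inequality constraints under small uniform perturbations which preserve monotonicity. For a compact parameter space, a bounded constraint set in a Hilbert space and a uniformly continuous, weakly lower semicontinuous objective, the limits of the perturbed values form an interval, each point of which is reached by parametrically well-posed families. For semialgebraic data with $m$ upper level and $n$ lower level variables, we prove that stability of the value is algorithmically decidable if and only if $\min(m,n)=1$. It is undecidable already for polynomial objectives on a product of two squares. When the dimensions may vary, it is also undecidable for a linear lower level with a convex piecewise affine objective, and for strongly well-posed problems.

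**Key words:** Variational inequality constraints, Bilevel programming, Hadamard well-posedness, Tikhonov regularization, Continuous selections, Braids, Undecidability

## 1. Introduction

Let $X$ be a nonempty compact metric space and $K$ be a nonempty bounded closed convex subset of a real Hilbert space $E$. Given $f:X\times K\to\mathbb R$ and an operator $A:X\times K\to E$, monotone in its second variable, consider the problem

$$\text{(OPVIC)}\qquad v(A)=\inf\{f(x,u):\ x\in X,\ u\in T_A(x)\}.$$

The leader chooses $x$, and the follower's responses form the set

$$T_A(x)=\{u\in K:\ \langle A(x,u),u-y\rangle\leqslant0\quad\forall y\in K\}.$$

Lignola and Morgan [12] defined approximating sequences for OPVIC and gave conditions for their convergence when $T_A$ is single-valued. They left aside the case of several solutions. That case is commonly reduced to theirs by regularizing the lower level (Dempe and Schmidt [6]; Cianchi et al. [5]). However, the perturbed values need not converge to $v(A)$, and this has led to the study of relaxed problems and of sufficient conditions for convergence (Lignola and Morgan [11, 13]).

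We ask which limits can occur, and how to recognize the problems for which every monotone approximation yields approximating sequences. This is well-posedness of the value in the sense of Hadamard (Dontchev and Zolezzi [7]), and we call it *stability*.

In Section 2, under continuity assumptions on the data, we show that the limits fill an interval $[v(A),v^+(A)]$, and we express $v^+(A)$ through continuous selections. Section 3 studies the existence of such selections. Section 4 contains the main result, Theorem 4.1. For semialgebraic data, $v^+(A)$ can be computed exactly if one of the two levels has a single variable. With two variables at each level, no algorithm decides stability, even for $A=0$ and polynomial $f$ of unrestricted degree. Consequently, no effective list of verifiable sufficient conditions covers all stable problems.

The closest earlier results known to us concern systems of equations under arbitrary continuous perturbations (Franek and Krčál [8]; Franek et al. [9]). They rest on the extension problem for maps into spheres, which is undecidable in general (Čadek et al. [4]) but decidable for the circle. Theorems 4.2 and 4.3 are direct reductions from the word problem and from that extension problem. Neither reduction works for a follower in the plane, where domains have free fundamental groups and no higher homotopy. For Theorem 4.1 we let the holes of a plane domain braid as the leader moves. The proof uses a subgroup construction of Mihailova [14], which Liberman and Teicher [10] applied to a different problem on braids, Hurwitz equivalence.

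## 2. Limits of Parametrically Well-posed Variational Inequalities

Let $\mathcal M$ be the set of operators $A:X\times K\to E$ such that $A(x,\cdot)$ is monotone and hemicontinuous for all $x$, and $A(\cdot,u)$ is continuous for all $u$. For $A\in\mathcal M$ the sets $T_A(x)$ are nonempty (Browder [3]). We put $d=\operatorname{diam}K$ and $\|B-A\|=\sup_{X\times K}\|B(x,u)-A(x,u)\|$.

Throughout the paper $A\in\mathcal M$, and $f$ is uniformly continuous on $X\times K$ and sequentially lower semicontinuous when $K$ has the weak topology. In finite dimensions this just means that $f$ is continuous. We use the approximate solutions and the dual gap function

$$T(x,\varepsilon)=\{u\in K:\langle A(x,u),u-y\rangle\leqslant\varepsilon\ \ \forall y\in K\},\qquad \hat g(x,u)=\sup_{y\in K}\langle A(x,y),u-y\rangle .$$

The function $\hat g(x,\cdot)$ is convex, and monotonicity gives

$$u\in T_B(x)\ \Longrightarrow\ u\in T(x,d\|B-A\|)\ \Longrightarrow\ \hat g(x,u)\leqslant d\|B-A\|.\tag{1}$$

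As in [12], the family defined by $A$ is *parametrically strongly well-posed* if $T_A$ is single-valued and $u_k\to T_A(x)$ in norm whenever $x_k\to x$, $\varepsilon_k\to0$ and $u_k\in T(x_k,\varepsilon_k)$.

DEFINITION 2.1. A sequence $((x_k,u_k))$ is *approximating* for OPVIC if $u_k\in T(x_k,\varepsilon_k)$ with $\varepsilon_k\to0$, and $\limsup f(x_k,u_k)\leqslant v(A)$. The problem is *strongly well-posed* if it has a unique solution and all approximating sequences converge to it.

These are the notions of [12], with an upper limit in place of a lower one so that they pass to subsequences.

DEFINITION 2.2. OPVIC is *stable* if $v(A_k)\to v(A)$ whenever $A_k\in\mathcal M$ and $\|A_k-A\|\to0$.

For $\lambda>0$ and a continuous map $s:X\to K$, the *regularization* of $A$ with centre $s$ is

$$A_{\lambda,s}(x,u)=A(x,u)+\lambda(u-s(x)).$$

LEMMA 2.3.

(i) *If $x_k\to x$, $u_k\rightharpoonup u$ and $\hat g(x_k,u_k)\to0$, then $u\in T_A(x)$.*

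(ii) *OPVIC has a solution. If $A_k\in\mathcal M$ and $\|A_k-A\|\to0$, then $\liminf v(A_k)\geqslant v(A)$.*

(iii) *The family defined by $A_{\lambda,s}$ is parametrically strongly well-posed. Its solution $u_x$ depends continuously on $x$ and satisfies*

$$\lambda\|u_x-s(x)\|^2\leqslant\hat g(x,s(x)).\tag{2}$$

*Proof.* (i) Pass to the limit in $\langle A(x_k,y),u_k-y\rangle\leqslant\hat g(x_k,u_k)$ and apply Minty's Lemma (see [12]).

(ii) By (1) and (i), any sequence with $u_k\in T_{A_k}(x_k)$ has a subsequence such that $x_k\to x$ and $u_k\rightharpoonup u\in T_A(x)$. Both assertions follow from the lower semicontinuity of $f$.

(iii) Put $B=A_{\lambda,s}$ and let $u_x\in T_B(x)$. If $u$ is an $\varepsilon$-solution for $B(x',\cdot)$, strong monotonicity gives

$$\lambda\|u-u_x\|^2\leqslant\varepsilon+d\,\|B(x',u_x)-B(x,u_x)\|.$$

This proves uniqueness, well-posedness and continuity. Testing the inequality for $u_x$ with $y=s(x)$ gives (2). □

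By (1) and (ii), OPVIC is stable exactly when the solutions of the perturbed problems always form approximating sequences.

DEFINITION 2.4. An *$\varepsilon$-selection* is a continuous map $s:X\to K$ with $\hat g(x,s(x))\leqslant\varepsilon$ for all $x$. The *upper value* of OPVIC is

$$v^+(A)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\min_{x\in X}f(x,s(x)):\ s\text{ is an }\varepsilon\text{-selection}\Big\}.$$

Through every feasible point $(\bar x,\bar u)$ there passes an $\varepsilon$-selection. Indeed, take the solution map of the regularization with constant centre $\bar u$ and $\lambda d^2\leqslant\varepsilon$.

THEOREM 2.5. *The set of limits of $v(A_k)$, where $A_k\in\mathcal M$ and $\|A_k-A\|\to0$, is the interval $[v(A),v^+(A)]$. Each of its points is obtained with regularizations of $A$. In particular, OPVIC is stable if and only if $v^+(A)=v(A)$.*

*Proof.* Let $\|A_k-A\|\to0$. By Lemma 2.3(ii), $A_k$ has a regularization $B_k$ with $\|B_k-A_k\|\leqslant1/k$ and $v(B_k)\geqslant v(A_k)-1/k$. By (1), its solution map $s_k$ is an $\varepsilon_k$-selection for $A$, with $\varepsilon_k\to0$. Since $v(B_k)=\min_xf(x,s_k(x))$, we get $\limsup v(A_k)\leqslant v^+(A)$. Together with Lemma 2.3(ii), this places all limits in the interval.

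Now let $c\in[v(A),v^+(A)]$ and $\varepsilon>0$. Take an $\varepsilon$-selection $s_0$ through a solution of OPVIC, and an $\varepsilon$-selection $s_1$ with $\min_xf(x,s_1(x))>c-\varepsilon$. The maps $s_t=(1-t)s_0+ts_1$ are $\varepsilon$-selections. The function $t\mapsto\min_xf(x,s_t(x))$ is continuous and is at most $c$ at $t=0$, so it is within $\varepsilon$ of $c$ for some $t$.

By (2), the solution map of $A_{\sqrt\varepsilon,s_t}$ is uniformly within $\varepsilon^{1/4}$ of $s_t$. As $f$ is uniformly continuous, the values of these regularizations tend to $c$ when $\varepsilon\to0$. □

If $A(x,\cdot)$ is the gradient of a convex function, so are its regularizations. The same interval is therefore obtained within the class of bilevel programs with a convex lower level.

COROLLARY 2.6.

(i) *If the family defined by $A$ is parametrically strongly well-posed, then OPVIC is stable.*

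(ii) *If $E$ is finite dimensional, then*

$$v^+(A)\leqslant\inf_{x\in X}\max_{u\in T_A(x)}f(x,u),$$

*with equality when every $f(x,\cdot)$ is quasiconcave.*

*Proof.* (i) Let $(\bar x,\bar u)$ solve OPVIC and let $\|A_k-A\|\to0$. By (1), any points $u_k\in T_{A_k}(\bar x)$ converge strongly to $\bar u$. Hence $\limsup v(A_k)\leqslant v(A)$.

(ii) The inequality follows from Lemma 2.3(i), applied at each fixed $x$. Let $c$ be smaller than the right-hand side. For each $x$ there is an $\varepsilon$-selection along which $f>c$ near $x$. Combining finitely many of them by a partition of unity gives an $\varepsilon$-selection. By quasiconcavity, $f>c$ on its whole graph. □

The right-hand side in (ii) is the pessimistic value. The idea of reaching it by perturbing the follower's problem goes back to Molodtsov [15].

## 3. Continuous Selections of Semialgebraic Sets

Semialgebraic sets and maps are given by first order formulas over the reals with rational coefficients. We use Tarski's quantifier elimination and the algorithms for cylindrical decompositions and connected components. We also use Hardt's theorem: for a semialgebraic set $U\subset\mathbb R^a\times\mathbb R^b$, there is a finite semialgebraic partition of $\mathbb R^a$ such that, over each part $C$, the set $U$ is the image of a product $C\times L$ under a semialgebraic homeomorphism commuting with the projection onto $C$. For these results see Basu et al. [1].

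PROPOSITION 3.1. *Let $X\subset\mathbb R^m$ and $K\subset\mathbb R^n$ be compact semialgebraic sets, with $K$ convex. Let $U\subset\mathbb R^l\times X\times K$ be semialgebraic, with all slices $U_p$ open in $X\times K$. If $\min(m,n)=1$, then*

$$\Sigma=\{p\in\mathbb R^l:\ U_p\text{ contains the graph of a continuous map }X\to K\}$$

*is semialgebraic, and a formula for it can be computed.*

*Proof.* Apply Hardt's theorem to the projection of $U$ onto $\mathbb R^{l+m}$. The theorem holds over the real algebraic numbers, and one can decide whether given formulas define a trivialization. So a trivialization can be found by exhaustive search. Refine the partition to a cylindrical decomposition compatible with $\mathbb R^l\times X$. For fixed $p$, the slices of its cells partition $X$ into connected sets.

A *sheet* over a cell $C$ is the image of $C\times L'$, where $L'$ is a connected component of $L$. There are finitely many unions $J$ of sheets with at most one sheet over each cell. We claim that $p\in\Sigma$ if and only if one of them satisfies the first order condition

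$$\text{every }x\in X\text{ has a neighbourhood }V\text{ in }X\text{ with }V\times\{u\}\subset J_p\text{ for some }u\in K.\tag{3}$$

Suppose that $U_p$ contains the graph of $s$. Over each slice this graph lies in one sheet, by connectedness. Let $J$ be the union of these sheets. Given $x$, choose a convex relative neighbourhood $W$ of $s(x)$ and a neighbourhood $V$ of $x$ with $V\times W\subset U_p$ and $s(V)\subset W$. For $x'\in V$, the points $s(x)$ and $s(x')$ lie in the same component of the fibre over $x'$. Thus (3) holds with $u=s(x)$.

Conversely, assume (3). If $n=1$, the fibres of $J_p$ are intervals, and a partition of unity combines the local constant selections into a global one.

If $m=1$, the slices are points and open intervals. Use (3) to define $s$ as a constant near each point slice. It remains to fill finitely many compact intervals, each contained in an open slice. On such an interval the two prescribed end values belong to the same sheet. A path in the path connected set $L'$ joins them through the trivialization. □

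To treat $m=n=2$ we need two algebraic facts. For a group $P$ and $\theta\in\operatorname{Aut}P$, put

$$D(\theta)=\{\,b\,a\,\theta(a)^{-1}b^{-1}:\ a,b\in P\,\}.$$

This set contains $1$ and is invariant under conjugation, so it commutes with every subset of $P$. The next identity is a form of a familiar Hurwitz move, in which a block with trivial product is carried around another factor.

LEMMA 3.2. *For all $\theta,\tau\in\operatorname{Aut}P$ we have $D(\tau)D(\theta)=D(\theta\tau\theta^{-1})D(\theta)$.*

*Proof.* In $P\rtimes\operatorname{Aut}P$ let $C(\theta)=\{a\theta a^{-1}:a\in P\}$. Since

$$(a\theta a^{-1})(b\theta^{-1}b^{-1})=b\,(b^{-1}a)\,\theta(b^{-1}a)^{-1}\,b^{-1},$$

we have $D(\theta)=C(\theta)C(\theta^{-1})$.

Conjugation by any element of $C(\theta)$ maps $C(\tau^{\pm1})$ onto $C(\theta\tau^{\pm1}\theta^{-1})$. Therefore $C(\theta)D(\tau)=D(\theta\tau\theta^{-1})C(\theta)$. On the other hand, $C(\theta)$ is invariant under conjugation by $P$, and $D(\tau)\subset P$. Therefore $C(\theta)D(\tau)=D(\tau)C(\theta)$. Equate the two expressions and multiply on the right by $C(\theta^{-1})$. □

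Now let $P$ be the free group on $e_1,\dots,e_N$. For an interval $I$ of indices, let $e_I$ be the product of the $e_j$, $j\in I$, in increasing order. The *twist* $\tau_I$ is the automorphism

$$\tau_I(e_j)=e_Ie_je_I^{-1}\quad(j\in I),\qquad\tau_I(e_j)=e_j\quad(j\notin I).$$

Twists on disjoint intervals commute. So do twists on nested intervals $I'\subset I$, because $\tau_{I'}$ fixes $e_I$ and preserves the subgroup generated by the $e_j$, $j\in I$.

By the Novikov–Boone theorem (see Rotman [16]), there is a finitely presented group $G_0$ with unsolvable word problem. Fix one, with generators $z_1,\dots,z_{k-1}$. The letter $\omega$ denotes a word in these generators and their inverses.

LEMMA 3.3. *Let $N=2k+1$. There are automorphisms $\theta_0,\dots,\theta_M$ in the group generated by the twists, and a computable map $\omega\mapsto g_\omega\in P$, such that:*

(i) *if $\omega=1$ in $G_0$, then $g_\omega\in D(\theta_0)D(\theta_1)\cdots D(\theta_M)$;*

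(ii) *if $\omega\neq1$ in $G_0$, then $g_\omega$ is not in the subgroup generated by the sets $D(\theta_i)$.*

*Proof.* Let $G=G_0*\langle z\rangle$, where $z=z_k$ is a new free generator, and let $W$ be the free group on $z_1,\dots,z_k$. For $1\leqslant i\leqslant k$ put

$$I_i=\{i,\dots,k\},\qquad J_i=\{k+1,\dots,k+i\},\qquad J=\{k+1,\dots,2k+1\}.$$

The elements $e_{I_i}$, $e_{J_i}$ and $e_J$ form a free basis of $P$. For $h\in G$ define a homomorphism $\rho_h:P\to G$ by

$$\rho_h(e_{I_i})=z_i,\qquad\rho_h(e_{J_i})=hz_ih^{-1},\qquad\rho_h(e_J)=1.$$

Consider the automorphisms

$$\alpha_i=\tau_{I_i\cup J}^{-1}\,\tau_{I_i},\qquad\beta_i=\tau_{J_i}\,\tau_{J\setminus J_i}^{-1}.$$

The intervals $J_j$ and $J\setminus J_j$ are contained in $I_i\cup J$ and disjoint from $I_i$. Hence every $\alpha_i$ commutes with every $\beta_j$. So there is a homomorphism $\Theta:W\times W\to\operatorname{Aut}P$ with $\Theta(z_i,1)=\alpha_i$ and $\Theta(1,z_i)=\beta_i$.

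For any homomorphism $\chi:P\to G$, passing to $\chi\circ\tau_I^{\pm1}$ conjugates the values $\chi(e_j)$, $j\in I$, by $\chi(e_I)^{\pm1}$. It follows that composing $\rho_h$ with $\alpha_i$ or $\beta_i$ leaves its values on $e_1,\dots,e_k$ unchanged. The values on the $e_j$, $j\in J$, are conjugated by $z_i^{-1}$ in the first case and by $hz_ih^{-1}$ in the second. Thus $\rho_h\circ\alpha_i=\rho_{z_i^{-1}h}$ and $\rho_h\circ\beta_i=\rho_{hz_i}$. Consequently

$$\rho_h\circ\Theta(a,b)=\rho_{a^{-1}hb}\qquad(a,b\in W).\tag{4}$$

Let $\theta_1,\dots,\theta_M$ be the automorphisms $\Theta(z_i,z_i)$, $1\leqslant i\leqslant k$, and $\Theta(r,1)$, where $r$ runs over the relators of $G_0$. Put

$$\theta_0=\Theta(z,z),\qquad\theta_\omega=\Theta(\omega z\omega^{-1},z),\qquad g_\omega=e_{J_k}\,\theta_\omega(e_{J_k})^{-1}.$$

(i) If $\omega=1$ in $G_0$, it is a product of conjugates of relators and their inverses. Since $(ara^{-1},1)=(a,a)(r,1)(a,a)^{-1}$, the automorphism $\Theta(\omega,1)$ belongs to the group $H$ generated by $\theta_1,\dots,\theta_M$. This is Mihailova's observation. Hence $\theta_\omega$ is conjugate to $\theta_0$ by an element of $H$.

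Let $\mathcal D=D(\theta_1)\cdots D(\theta_M)$. Its factors commute, so Lemma 3.2 shows that $D(\tau)\mathcal D$ is unchanged when $\tau$ is conjugated by any $\theta_i$, $i\geqslant1$, and hence by any element of $H$. Therefore

$$g_\omega\in D(\theta_\omega)\mathcal D=D(\theta_0)\mathcal D .$$

(ii) By (4), $\rho_1\circ\theta_i=\rho_1$ for all $i$, so $D(\theta_i)\subset\ker\rho_1$. Also $\rho_1\circ\theta_\omega=\rho_h$ with $h=\omega z^{-1}\omega^{-1}z$. Thus

$$\rho_1(g_\omega)=zhz^{-1}h^{-1}=z\,\omega\,z^{-1}\omega^{-1}z^{-1}\omega\,z\,\omega^{-1}.$$

If $\omega\neq1$ in $G_0$, this is a nonempty reduced word in the free product $G$. □

THEOREM 3.4. *Let $X=K=[-1,1]^2$. From a word $\omega$ one can compute a polynomial $F_\omega\in\mathbb Q[x_1,x_2,u_1,u_2]$ which is at least $1$ on $\partial X\times K$, is negative somewhere on $X\times K$, and has the following properties:*

(i) *if $\omega=1$ in $G_0$, some continuous $s:X\to K$ satisfies $F_\omega(x,s(x))\geqslant1$ for all $x$;*

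(ii) *if $\omega\neq1$ in $G_0$, every continuous $s:X\to K$ satisfies $F_\omega(x,s(x))\leqslant-1$ for some $x$.*

*Proof.* We rescale so that $X=[-3,3]^2$, and write $|\cdot|$ for the maximum norm.

*The fibre.* Choose points $o_1,\dots,o_N$ from left to right on $(-\frac14,\frac14)\times\{0\}$. Surround them by disjoint closed discs $\Delta_j$ of a small rational radius $2\delta$. Put

$$Y=K\setminus\bigcup_j\operatorname{int}\Delta_j,\qquad Y^+=K\setminus\{o_1,\dots,o_N\},\qquad u_0=(0,-\tfrac34).$$

Let $V$ be the open disc of radius $\frac18$ about $u_0$. The standard loops around the $\Delta_j$ identify both $\pi_1(Y,u_0)$ and $\pi_1(Y^+,u_0)$ with $P$.

In Artin's representation of the braid group, $\tau_I$ is induced by a Dehn twist about a curve enclosing exactly the discs $\Delta_j$, $j\in I$ (see Birman [2]). So each $\theta_i$ is induced by a homeomorphism $\varphi_i$ of $K$ which is the identity on every $\Delta_j$ and outside the disc of radius $\frac12$ about the origin. Alexander's trick gives an isotopy $\varphi_{i,t}$, supported in that disc, with $\varphi_{i,t}=\mathrm{id}$ for $t\leqslant0$ and $\varphi_{i,t}=\varphi_i$ for $t\geqslant1$. It may move the points $o_j$, but it fixes $V$ pointwise.

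*The forbidden set.* In $\{|x|<1\}$ choose disjoint closed rectangles $R_0^+,\dots,R_M^+$. Give each of them positively oriented affine coordinates $(\sigma,t)\in[-3,3]\times[-1,2]$, and let $R_i\subset R_i^+$ be the rectangle $[-2,2]\times[0,1]$. Put

$$Q=\{|x|\leqslant2\}\setminus\bigcup_i\operatorname{int}R_i .$$

Let $Z$ be the compact set consisting of the points

(a) $(x,o_j)$, with $x\in Q$;

(b) $(x,\varphi_{i,t}(o_j))$, with $x=(\sigma,t)\in R_i$;

(c) $(x,u)$, with $x=(\pm2,t)\in R_i$ and $u\in K\setminus V$.

Let $S$ be the union of the compact sets

$$\Big(X\setminus\bigcup_i\operatorname{int}R_i^+\Big)\times Y,\qquad X\times\{u_0\},$$

$$\{(x,\varphi_{i,t}(u)):\ x=(\sigma,t)\in R_i^+,\ |\sigma|\leqslant1,\ u\in Y\}\qquad(0\leqslant i\leqslant M).$$

The sets $S$ and $Z$ are disjoint, because $\varphi_{i,t}$ is injective, fixes $u_0\in V$, and preserves $Y$ for $t\notin(0,1)$. Moreover $Z$ does not meet $\partial X\times K$. Fix a continuous function $\psi_0:X\times K\to[0,1]$ equal to $0$ on $Z$ and to $1$ on $S\cup(\partial X\times K)$. So far nothing depends on $\omega$.

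*The boundary condition.* By concatenating fixed rational polygonal loops, compute a rational piecewise affine loop $\gamma:\{|x|=1\}\to Y$ representing $g_\omega$. Extend it by $\gamma(x)=\gamma(x/|x|)$ for $|x|\geqslant1$. Put $\psi_1=1$ for $|x|\leqslant1$, and

$$\psi_1(x,u)=\max\Big\{\big||x|-2\big|,\ 1-\frac{|u-\gamma(x)|}{\delta}\Big\}\qquad(1\leqslant|x|\leqslant3).$$

Then $\psi=\min(\psi_0,\psi_1)$ is continuous, takes values in $[0,1]$, vanishes on $Z$ and equals $1$ on $\partial X\times K$.

*The case $\omega=1$.* By Lemma 3.3(i), $g_\omega$ is a product of conjugates of elements $a_i\theta_i(a_i)^{-1}$, one for each $i=0,\dots,M$. Represent $a_i$ by a loop $\ell_i:[-3,3]\to Y$ which equals $u_0$ for $|\sigma|\geqslant1$. Define

$$s(\sigma,t)=\varphi_{i,t}(\ell_i(\sigma))\ \text{ on }R_i^+,\qquad s=\gamma\ \text{ on }\{|x|\geqslant1\}.$$

On $\partial R_i^+$ this is a loop in $Y$ representing $a_i\theta_i(a_i)^{-1}$.

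The remaining region is a disc with $M+1$ holes. A map from its boundary to $Y$ extends over it exactly when the outer loop is a product of conjugates of the inner loops, one for each hole. This is seen by cutting the region along arcs joining the holes to a base point. Hence $s$ extends over this region with values in $Y$. The resulting graph lies in $S$, and $\psi=1$ on it.

*The case $\omega\neq1$.* Suppose that $s:X\to K$ is continuous and $\psi(x,s(x))>0$ for all $x$. By (a), $s$ maps $Q$ into $Y^+$. On $\{|x|=2\}$ we have $|s-\gamma|<\delta$, so the linear homotopy from $s$ to $\gamma$ stays in $Y^+$. The outer loop of $Q$ therefore represents a conjugate of $g_\omega$.

On $R_i$ consider $\tilde s(\sigma,t)=\varphi_{i,t}^{-1}(s(\sigma,t))$. By (b) it takes values in $Y^+$. By (c), both $s$ and $\tilde s$ map the vertical sides into $V$. Since $V$ is a convex subset of $Y^+$, every path in $Y^+$ with ends in $V$ defines an element of $P$. The bottom and top paths of $\tilde s$ define the same element $a_i$. The bottom and top paths of $s$ then define $a_i$ and $\theta_i(a_i)$. So $s|_{\partial R_i}$ represents an element of $D(\theta_i)$.

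The outer loop of $Q$ is a product of conjugates of the inner loops. Hence $g_\omega$ lies in the subgroup generated by the $D(\theta_i)$, contrary to Lemma 3.3(ii). Thus $\psi$ vanishes somewhere on every continuous graph.

*The polynomial.* Fix, once and for all, a rational polynomial $\tilde\psi_0$ within $\frac18$ of $\psi_0$ on $X\times K$. The function $\min(\tilde\psi_0,\psi_1)$ has computable rational values at rational points and a Lipschitz bound computable from $\omega$. A Bernstein polynomial $\tilde\psi$ of computable degree approximates it within $\frac18$. Then $|\tilde\psi-\psi|\leqslant\frac14$, and $F_\omega=4\tilde\psi-2$ has all the required properties. □

## 4. Stable OPVIC

We call OPVIC *semialgebraic of type $(m,n)$* if $X\subset\mathbb R^m$ and $K\subset\mathbb R^n$ are nonempty compact semialgebraic sets, $K$ is convex, $A$ and $f$ are continuous and semialgebraic, and every $A(x,\cdot)$ is monotone. For such problems $v(A)$ can be computed by quantifier elimination.

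THEOREM 4.1. *Let $m,n\geqslant1$. Stability of semialgebraic OPVIC of type $(m,n)$ is decidable if and only if $\min(m,n)=1$. More precisely:*

(i) *If $\min(m,n)=1$, then $v^+(A)$ is an algebraic number which can be computed exactly.*

(ii) *If $m,n\geqslant2$, no algorithm distinguishes $v^+(A)=0$ from $v^+(A)\geqslant1$ among the problems with $X=[-1,1]^m$, $K=[-1,1]^n$, $A=0$, $f$ a rational polynomial and $v(A)=0$.*

*Proof.* (i) The function $\hat g$ is continuous and semialgebraic. Apply Proposition 3.1 to

$$U_{(\varepsilon,c)}=\{(x,u)\in X\times K:\ \hat g(x,u)<\varepsilon,\ f(x,u)>c\}.$$

Then $v^+(A)=\sup\{c:(\varepsilon,c)\in\Sigma\text{ for all }\varepsilon>0\}$. Quantifier elimination computes this number and compares it with $v(A)$. By Theorem 2.5, the comparison decides stability.

(ii) For $A=0$ every continuous map $X\to K$ is an $\varepsilon$-selection. Let first $m=n=2$ and $f=F_\omega^2$. Since $F_\omega$ changes sign, $v(A)=0$. If $\omega=1$ in $G_0$, then $v^+(A)\geqslant1$. Otherwise $F_\omega$ takes both signs on every continuous graph, so it vanishes somewhere on it, and $v^+(A)=0$. An algorithm would thus solve the word problem in $G_0$.

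For larger $m$ or $n$, use the same polynomial. The additional variables change neither value. □

By Corollary 2.6, stability of semialgebraic problems is decidable in all dimensions when $f$ is affine in $u$. Convexity of $f$ is not enough, even when the follower solves a linear program whose cost is linear in $x$.

THEOREM 4.2. *Stability is undecidable for the problems in which $X=[-1,1]^2$, $K$ is the standard simplex of $\mathbb R^n$, $A(x,u)=Bx$ for a rational matrix $B$, and $f$ is a maximum of finitely many rational affine functions of $u$. Here $n$ is part of the input.*

*Proof.* Triangulate the presentation complex of $G_0$ and attach a cylinder along an edge path spelling $\omega$. We obtain a finite two-dimensional complex $L$. The free end of the cylinder is a simple edge loop $\Lambda$, which is contractible in $L$ exactly when $\omega=1$. Regard $L$ as a subcomplex of the simplex $K$ on its $n\geqslant4$ vertices, numbered so that $\Lambda$ visits $1,\dots,l$ in this order.

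Let $q_1,\dots,q_l$ be the successive vertices of a rational convex polygon $\Pi$ with $0$ in its interior. Put $q_i=0$ for $i>l$ and $\pi(u)=\sum u_iq_i$. Then $\pi$ maps $\Lambda$ homeomorphically onto $\partial\Pi$. With $\delta=1/(2n)$ define

$$(Bx)_i=-\langle x,q_i\rangle,\qquad f(u)=\max\Big\{0,\ \max_{\sigma}\sum_{i\in\sigma}u_i-1+\delta\Big\},$$

where $\sigma$ runs over the simplices of $L$. We have

$$\hat g(x,u)=h(x)-\langle x,\pi(u)\rangle,\qquad h(x)=\max_i\langle x,q_i\rangle .$$

Since $T_A(0)=K$ and $f$ vanishes at the barycentre, $v(A)=0$. Also $f=\delta$ on $L$.

Suppose that $\Lambda$ is contractible. Extend $\pi^{-1}:\partial\Pi\to\Lambda$ to a continuous map $\phi:\Pi\to L$. For $\eta>0$ let $y(x)$ be the metric projection of $x/\eta$ onto $\Pi$, and put $s(x)=\phi(y(x))$. Let $R=\max\|q_i\|$. If $x/\eta\in\Pi$, then $\|x\|\leqslant\eta R$. Otherwise $\pi(s(x))=y(x)$, and

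$$\langle x,y'-y(x)\rangle\leqslant\eta\langle y(x),y'-y(x)\rangle\qquad\forall y'\in\Pi .$$

In both cases $\hat g(x,s(x))\leqslant2\eta R^2$. Hence $v^+(A)\geqslant\delta$.

Conversely, suppose that $v^+(A)>0$. For every $\varepsilon>0$ there is an $\varepsilon$-selection $s$ with values in $\{f>0\}$. On this set define

$$\kappa(u)_i=\frac{(u_i-\delta)^+}{\sum_j(u_j-\delta)^+}.$$

The map $\kappa$ is continuous and takes values in $L$, because the coordinates of $u$ outside some simplex of $L$ are smaller than $\delta$.

If $s(x)_i>\delta$, then $\langle x,q_i\rangle\geqslant h(x)-\varepsilon/\delta$. By compactness, for small $\varepsilon$ and all $x\in\partial X$, the indices satisfying this inequality form a vertex or an edge of $\Lambda$, and $\langle x,q_i\rangle>0$ for each of them. So $\kappa\circ s$ maps $\partial X$ into $\Lambda$, and $\langle x,\pi\kappa s(x)\rangle>0$ there. Thus $\pi\kappa s|_{\partial X}$ has winding number one, and $\kappa\circ s$ contracts $\Lambda$ in $L$. □

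The next result shows that strong well-posedness of OPVIC does not settle the question either.

THEOREM 4.3. *Stability is undecidable among the strongly well-posed semialgebraic problems with $n=4$, $A$ independent of $u$ and $f(x,u)=x_1+\|u\|^2$. Here $X$ is a compact polyhedron and $m$ is part of the input.*

*Proof.* By Čadek et al. [4], given finite simplicial complexes $L_0\subset L$ and a simplicial map from $L_0$ to a fixed triangulated 2-sphere, it is undecidable whether the map extends continuously to $L$. Composing with a fixed semialgebraic homeomorphism, we regard it as a map $\phi$ into the unit sphere of $\mathbb R^3$.

Realize $L$ in a Euclidean space and put

$$L'=(L\times\{0\})\cup(L_0\times[0,1]),\qquad X=\{(t,t\xi):\ 0\leqslant t\leqslant1,\ \xi\in L'\}.$$

For $\xi=(\zeta,r)\in L'$ let $b(\xi)=r\phi(\zeta)$ if $r>0$, and $b(\xi)=0$ if $r=0$. Let $K$ be the product of the unit ball of $\mathbb R^3$ with $[0,1]$, and write $u=(u',u_4)$. With $A(x,u)=t(-b(\xi),1)$ we have

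$$\hat g(x,u)=t\big(\|b(\xi)\|-\langle b(\xi),u'\rangle+u_4\big),\qquad f(x,u)=t+\|u\|^2 .$$

The point $(0,0)$ is the unique solution. Every sequence along which $f\to0$ converges to it, so the problem is strongly well-posed.

Suppose that $\phi$ extends to $L$. For $\eta>0$, the map

$$s(x)=\big(\min\{1,t/\eta\}\,\phi(\zeta),\ \min\{1,(2-t/\eta)^+\}\big)$$

is a $6\eta$-selection with $\|s\|\geqslant1$. Hence $v^+(A)\geqslant1$.

Conversely, suppose that $v^+(A)>2t$ for some fixed $t\in(0,1]$. For each $\varepsilon>0$ take an $\varepsilon$-selection $s=(s',s_4)$ with $f>2t$ on its graph, and restrict it to the copy of $L'$ at height $t$. There $\|s\|^2>t$ and $s_4\leqslant\varepsilon/t$, while $\langle\phi,s'\rangle\geqslant1-\varepsilon/t$ on $L_0\times\{1\}$. For small $\varepsilon$, the map $s'/\|s'\|$ is therefore defined on $L'$, and its restriction to $L_0\times\{0\}$ is homotopic to $\phi$. By the homotopy extension property, $\phi$ extends to $L$. □

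COROLLARY 4.4. *The stable problems with $X=K=[-1,1]^2$, $A=0$ and $f$ a rational polynomial do not form a recursively enumerable set. Hence every effective list of algorithmically verifiable sufficient conditions for stability misses one of them.*

*Proof.* Otherwise the words different from $1$ in $G_0$ could be enumerated. The words equal to $1$ can always be enumerated, so the word problem would be solvable. □

REMARK 4.5. The monotonicity of the perturbations is essential in Theorem 4.1(ii) for $n=2$. Let $A=0$ and $K=[-1,1]^2$. Let $Z$ be the set of minimizers of $f$ on $X\times K$, and put $Z'=Z\cap(X\times\partial K)$. Since $T_{\lambda B}=T_B$ for $\lambda>0$, the value is continuous under *all* continuous perturbations exactly when the graph of $T_B$ meets $Z$ for every continuous $B$.

This holds if and only if the map $(x,u)\mapsto u/\|u\|$ from $Z'$ to the circle has no continuous extension to $Z$. Indeed, an extension, prolonged to $X\times K$ by Tietze's theorem, is an operator without solutions in $Z$. Conversely, if $B$ has no solution in $Z$, then $u-\operatorname{proj}_K(u-B(x,u))$ does not vanish on $Z$. On $Z'$ it is linearly homotopic to $u$ through nonvanishing maps, and Borsuk's homotopy extension theorem applies.

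For semialgebraic data the obstruction is a class in $H^2(Z,Z';\mathbb Z)$, computable from a triangulation, in line with [8]. This degree-type condition is sufficient for stability. By Theorem 4.1 it is not necessary, and no computable refinement of it is both necessary and sufficient.

EXAMPLE 4.6. Consider the problems of Theorem 4.1(ii) with $m=n=2$ and $f=F_\omega^2$. Apply Tikhonov's method with a polynomial centre $s:X\to K$, so that the follower minimizes

$$\frac{\lambda_k}{2}\|u-s(x)\|^2,\qquad\lambda_k\downarrow0 .$$

These families are parametrically strongly well-posed, and the perturbations tend to zero with all their derivatives. The follower's response is $s(x)$, so the method produces approximating sequences exactly when $\min_xf(x,s(x))=0$.

If $\omega\neq1$ in $G_0$, this happens for every centre. If $\omega=1$, take the selection of Theorem 3.4(i), shrink it slightly into the interior of $K$ and approximate it by a polynomial map. This gives a centre for which the method fails. Thus no algorithm decides whether the method works for all polynomial centres.

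For centres of bounded degree the question is decidable by quantifier elimination. Hence, among the unstable problems, the least degree of a centre for which the method fails is not bounded by any computable function of $f$.

## References

1. Basu, S., Pollack, R. and Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, 2nd edn. Berlin: Springer.
2. Birman, J.S. (1974), *Braids, Links, and Mapping Class Groups*. Princeton: Princeton University Press.
3. Browder, F.E. (1965), Nonlinear monotone operators and convex sets in Banach spaces, *Bulletin of the American Mathematical Society* **71**: 780–785.
4. Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L. and Wagner, U. (2014), Extendability of continuous maps is undecidable, *Discrete and Computational Geometry* **51**: 24–66.
5. Cianchi, S., Sanjab, A. and Grammatico, S. (2026), Induced Stackelberg equilibrium seeking via iterative Tikhonov regularization, arXiv:2604.26746.
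6. Dempe, S. and Schmidt, H. (1996), On an algorithm solving two-level programming problems with nonunique lower level solutions, *Computational Optimization and Applications* **6**: 227–249.
7. Dontchev, A.L. and Zolezzi, T. (1993), *Well-Posed Optimization Problems*, Lecture Notes in Mathematics 1543. Berlin: Springer.
8. Franek, P. and Krčál, M. (2015), Robust satisfiability of systems of equations, *Journal of the ACM* **62**(4): Article 26.
9. Franek, P., Krčál, M. and Wagner, H. (2018), Solving equations and optimization problems with uncertainty, *Journal of Applied and Computational Topology* **1**: 297–330.
10. Liberman, E. and Teicher, M. (2005), The Hurwitz equivalence problem is undecidable, arXiv:math/0511153.
11. Lignola, M.B. and Morgan, J. (1997), Stability of regularized bilevel programming problems, *Journal of Optimization Theory and Applications* **93**: 575–596.
12. Lignola, M.B. and Morgan, J. (2000), Well-posedness for optimization problems with constraints defined by variational inequalities having a unique solution, *Journal of Global Optimization* **16**: 57–67.
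13. Lignola, M.B. and Morgan, J. (2012), Approximate values for mathematical programs with variational inequality constraints, *Computational Optimization and Applications* **53**: 485–503.
14. Mihailova, K.A. (1958), The occurrence problem for direct products of groups, *Doklady Akademii Nauk SSSR* **119**: 1103–1105.
15. Molodtsov, D.A. (1976), The solution of a class of non-antagonistic games, *U.S.S.R. Computational Mathematics and Mathematical Physics* **16**(6): 67–72.
16. Rotman, J.J. (1995), *An Introduction to the Theory of Groups*, 4th edn. New York: Springer.
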